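# The least order and depth of eigenvalue stability constraints that preserve the damping margin

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Qi, Wu and Wu impose static stability on a nonlinear program through the smallest eigenvalue of $-(A+A^T)$, where $A$ is the real $n\times n$ Jacobian. This function measures the damping margin correctly for normal $A$, but it rejects many stable Jacobians. We determine the cost of improving it by finitely many constraints on ordered eigenvalues of real symmetric matrices that are $C^1$ functions of $A$. Suppose that, near $A=0$, the constraints accept only stable matrices and retain a fixed fraction of the margin on the matrices $TDT^{-1}$, with $D$ normal and $T$ in some nonempty open set. We prove that the symmetric matrices then have total order at least $n^2$, and that at least $n(n-1)/2$ of their eigenvalues precede the constrained ones. Both bounds are attained by one eigenvalue of a matrix linear in $A$, which is positive exactly when $A$ is stable. The same matrix shows that a real affine line of Jacobians contains at most $\lfloor n^2/4\rfloor+1$ intervals of stability, and this number is attained.

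**Keywords** Stability constraint · Spectral function · Lower bound · Hurwitz matrix · Symmetric pencil

## 1 Introduction

Nonlinear programs with stability constraints (NPSC) have the form

$$
\min f(x,u)\quad\text{s.t.}\quad h(x,u)=0,\quad g(x,u)\le 0,\quad \phi(A(x,u))\ge\delta>0, \tag{1.1}
$$

where $x$ is the state, $u$ is the control, and $A(x,u)\in\mathbb R^{n\times n}$ is the Jacobian of a dynamic system. The last constraint should force $A$ to be *Hurwitz*, which means that the largest real part $\alpha(A)$ of its eigenvalues is negative. We call $-\alpha(A)$ the *damping margin*.

Tong, Qi, Wu and Wu [16] studied (1.1) for optimal power flow. The function $\alpha$ is not locally Lipschitz [2]. Their smoothing SQP method uses instead the semismooth functions

$$
\phi^I(A)=\lambda_{\min}(-A-A^T),\qquad \phi^{II}(A)=1-\|(A-\sigma I)^{-1}(A+\sigma I)\|_1\quad(\sigma>0). \tag{1.2}
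$$

Both are conservative: they reject the damped oscillator in its usual coordinates (see Sect. 6). On the other hand, $\phi^I=-2\alpha$ on normal matrices, so there the constant $\delta$ is a true margin. We ask what it costs to keep this property, up to a constant factor, beyond normal matrices.

Several exact descriptions of stability are known. The Hermite matrix has order $n$ and is positive definite exactly when $A$ is Hurwitz [6], but the degree of its entries grows with $n$. Kronecker and bialternate sums [3] are linear in $A$, and their determinants give guardian maps [14], but these matrices are not symmetric. The smoothed spectral abscissa [17] is defined implicitly through a Lyapunov equation. In algebra, Lewis [11] studied the scaled trace forms $V\mapsto\operatorname{tr}(AV^2)$, determined when they are nonsingular, and gave formulas for their signatures. We use his form for the upper bound, and we do not claim its connection with the inertia of $A$ as new.

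We measure a system of eigenvalue constraints by two numbers. Its *order* is the total size of the symmetric matrices. Its *depth* is the number of eigenvalues that precede the constrained ones. The function $\phi^I$ has order $n$ and depth $0$. Our results are as follows.

First, suppose that a $C^1$ system accepts only Hurwitz matrices and preserves the margin on nearly normal ones, in the sense of (A1)–(A2) below. Then its order is at least $n^2$ and its depth is at least $n(n-1)/2$ (Theorem 4.1). This is the main result, and we know of no earlier bound of this kind. The trace form attains both values and has no conservatism (Theorem 2.1). Thus an arbitrarily small open enlargement of the class of normal matrices costs exactly as much as the whole Hurwitz set. The bounds concern constraints for unstructured Jacobians; special structure may permit cheaper ones.

Second, we find the largest number of stability intervals on a real line $A_0+tA_1$. It follows that every exact system of affine eigenvalue constraints has depth at least $\lfloor n^2/4\rfloor$, with no assumption on the margin (Sect. 5).

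The main proof adapts the Hessian method of Mignon and Ressayre [12] for determinantal representations; Yabe [18] gave a real version based on the signature. In our setting, one application gives a bound linear in $n$. The exact quadratic bounds come from a recursion on kernels.

Section 2 defines the class of constraints and gives the optimal example. Section 3 derives first- and second-order conditions. Section 4 proves the lower bounds. Section 5 treats affine constraints. Section 6 contains an example, and Sect. 7 concludes.

## 2 Eigenvalue stability constraints in dynamic systems

We write $\mu_1(M)\le\dots\le\mu_N(M)$ for the eigenvalues of a symmetric matrix $M$, $\|\cdot\|$ for the spectral norm, and $\oplus$ for the block diagonal sum. Let

$$
p=\frac{n(n-1)}2,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad [X,A]=XA-AX .
$$

### 2.1 Order and depth

**Definition 2.1** Let $\Omega\subset\mathbb R^{n\times n}$ be open. An *eigenvalue stability function* on $\Omega$ is a function

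$$
\phi(A)=\min_{1\le i\le r}\mu_{\kappa_i+1}(M_i(A)), \tag{2.1}
$$

where $M_i$ is a $C^1$ map from $\Omega$ to the real symmetric matrices of order $N_i$, and $0\le\kappa_i<N_i$. The *order* of this representation is $N=\sum_iN_i$, and its *depth* is $\kappa=\sum_i\kappa_i$. We call $\phi$ *linear* or *affine* if all $M_i$ are so. We call it *exact* if $\phi(A)>0$ holds precisely for Hurwitz $A$.

The minimum in (2.1) covers vector-valued constraints. Both functions in (1.2) have depth $0$; indeed, $\phi^{II}$ is a minimum of $n2^n$ smooth scalar functions. The exponential smoothing in [16] is designed for depth $0$.

For $\mathcal U\subset GL_n(\mathbb R)$, put

$$
\mathcal N(\mathcal U)=\{TDT^{-1}\mid T\in\mathcal U,\ D\text{ real and normal}\}.
$$

We consider two assumptions.

**(A1)** $\phi(A)\le0$ for every $A\in\Omega$ that is not Hurwitz.

**(A2)** There are $c>0$ and a nonempty open set $\mathcal U\subset GL_n(\mathbb R)$ such that $\phi(A)\ge-c\,\alpha(A)$ for every Hurwitz $A\in\Omega\cap\mathcal N(\mathcal U)$.

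For example, $\mathcal U$ may be an arbitrarily small ball around $I$, and $c$ may depend on $n$ in any way. The assumptions allow $\phi$ to reject every matrix outside $\mathcal N(\mathcal U)$.

### 2.2 An exact stability function

Define an operator on $\mathbb R^{n\times n}$ by

$$
K(A)V=-(AV+VA)^T .
$$

In the Frobenius inner product, $\langle U,K(A)V\rangle=-\operatorname{tr}(A(UV+VU))$. Hence $K(A)$ is a symmetric matrix of order $n^2$, linear in $A$. Its quadratic form is $-2$ times the scaled trace form of [11]. Put

$$
\phi_*(A)=\mu_{p+1}(K(A)). \tag{2.2}
$$

For Hurwitz $A$, let $\beta(A)=\min_{\omega\in\mathbb R}\sigma_{\min}(A-\mathrm i\omega I)>0$ be its distance to instability.

**Theorem 2.1** *The function $\phi_*$ has the following properties.*

(i) *If $A$ has at least $j\ge1$ eigenvalues with nonnegative real part, counted with multiplicity, then $\mu_{p+j}(K(A))\le0$.*

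(ii) *If $A$ is Hurwitz, then $\beta(A)^2/\|A\|\le\phi_*(A)\le2\beta(A)$.*

(iii) *If $A=TDT^{-1}$ is Hurwitz, with $T$ real and $D$ normal, then*
$$\phi_*(A)\ge\frac{-2\alpha(A)}{\|T\|^2\|T^{-1}\|^2}.$$

(iv) *It satisfies $\phi_*\ge\phi^I$, is Lipschitz with constant $2$, and is strongly semismooth.*

*In particular, $\phi_*$ is exact and satisfies (A1)–(A2) on $\mathbb R^{n\times n}$, with order $n^2$ and depth $p$.*

*Proof* For complex matrices $A$ and $V$, define the Hermitian form $h_A(V)=-2\operatorname{Re}\operatorname{tr}(AV\bar V)$. For real $A$, this is the form of $K(A)$ on $\mathbb C^{n\times n}$. We have

$$
|h_A(V)|\le2\|A\|\,\|V\|_F^2 . \tag{2.3}
$$

(i) Take a Schur decomposition $A=URU^*$. Let $V=UZU^T$ with $Z$ upper triangular. Then $V\bar V=UZ\bar ZU^*$, and so

$$
h_A(V)=-2\sum_{k=1}^n(\operatorname{Re}R_{kk})\,|Z_{kk}|^2 . \tag{2.4}
$$

Require $Z_{kk}=0$ whenever $\operatorname{Re}R_{kk}<0$. This gives a subspace of dimension at least $p+j$ on which $h_A\le0$. The Courant–Fischer theorem proves (i).

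We next derive a general lower estimate. Suppose that $Y\succ0$ and $Q=-(A^TY+YA)\succeq\theta I$ with $\theta\ge0$. The matrices $V=SY$, with $S$ real symmetric, form a subspace of dimension $n^2-p$. On this subspace,

$$
h_A(V)=\operatorname{tr}(Q\,SYS)\ge\theta\operatorname{tr}(SYS)\ge\frac{\theta}{\|Y\|}\|V\|_F^2 .
$$

Therefore

$$
\phi_*(A)\ge\theta/\|Y\| . \tag{2.5}
$$

For $Y=I$, the same argument works for either sign of $\theta$.

(ii) Write $\beta=\beta(A)$ and take $Y=\int_0^\infty e^{tA^T}e^{tA}dt$, so that $Q=I$. We have $\sigma_{\min}(A-\mathrm i\omega I)\ge\max\{\beta,|\omega|-\|A\|\}$ and $\beta\le\|A\|$. Plancherel's formula gives

$$
\|Y\|\le\frac1{2\pi}\left(\frac{2(\|A\|+\beta)}{\beta^2}+\frac2\beta\right)\le\frac{\|A\|}{\beta^2}.
$$

The lower bound follows from (2.5). For the upper bound, choose a complex $E$ with $\|E\|=\beta$ such that $A+E$ has an eigenvalue on the imaginary axis. Formula (2.4) also holds for complex matrices, so $h_{A+E}\le0$ on a subspace of dimension $p+1$. On it, (2.3) gives $h_A(V)\le2\beta\|V\|_F^2$.

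(iii) Take $Y=T^{-T}T^{-1}$. Then $Q=-T^{-T}(D+D^T)T^{-1}\succeq-2\alpha(A)\|T\|^{-2}I$, and (2.5) applies.

(iv) The first claim is (2.5) with $Y=I$. The second follows from (2.3) and Weyl's inequality. The ordered eigenvalues of a symmetric matrix are strongly semismooth [15], and $K$ is linear. □

## 3 First- and second-order conditions

### 3.1 Linearization

**Lemma 3.1** *Let $\phi$ be given by (2.1), and suppose $\phi(A)=0$. Let $\mathcal I$ be the set of active indices, that is, those with $\mu_{\kappa_i+1}(M_i(A))=0$. For $i\in\mathcal I$, let $\nu_i$ be the number of negative eigenvalues of $M_i(A)$, and let the columns of $P_i$ be an orthonormal basis of its kernel. Then the directional derivative of $\phi$ is*

$$
\phi'(A;E)=\min_{i\in\mathcal I}\mu_{\kappa_i-\nu_i+1}\big(P_i^TM_i'(A)[E]P_i\big). \tag{3.1}
$$

*Proof* The inactive components are positive at $A$ and do not affect the minimum nearby. For $i\in\mathcal I$, we use first-order perturbation theory for a multiple eigenvalue [8, 9]. As $s\downarrow0$, the eigenvalues of $M_i(A+sE)$ that tend to zero are $s\mu_k(P_i^TM_i'(A)[E]P_i)+o(s)$. They are preceded by exactly $\nu_i$ other eigenvalues. □

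Thus $\phi'(A;\cdot)$ is again an eigenvalue stability function. It is linear, its order is $\sum_{i\in\mathcal I}\dim\ker M_i(A)$, and its depth is $\sum_{i\in\mathcal I}(\kappa_i-\nu_i)$.

We call $\phi$ *admissible* if it is linear and satisfies (A1)–(A2) with $\Omega=\mathbb R^{n\times n}$.

**Lemma 3.2** *If $\phi$ satisfies (A1)–(A2) on a neighborhood of $0$, then $\phi'(0;\cdot)$ is admissible. Its order and depth do not exceed those of $\phi$.*

*Proof* By (A1), $\phi(0)\le0$. By (A2), $\phi(-sI)\ge cs$ for small $s>0$. Hence $\phi(0)=0$, and Lemma 3.1 applies. The Hurwitz property and the set $\mathcal N(\mathcal U)$ are invariant under positive scaling, and $\alpha(sA)=s\alpha(A)$. So both assumptions pass to $\lim_{s\downarrow0}\phi(sA)/s$. □

### 3.2 Conditions along similarity classes

Let $\phi$ be linear, and put $L=M_1\oplus\dots\oplus M_r$. For $v\in\mathbb R^N$, define $G(v)\in\mathbb R^{n\times n}$ by

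$$
\operatorname{tr}(G(v)E)=v^TL(E)v\qquad\text{for all }E\in\mathbb R^{n\times n}. \tag{3.2}
$$

The entries of $G(v)$ are quadratic forms in $v$.

We call $A$ *typical* if it maximizes the rank of $L$ on its real similarity class. For any $B$, the set of $T$ for which $TBT^{-1}$ is typical is open and dense in $GL_n(\mathbb R)$. This holds because the minors of $L(TBT^{-1})$ are rational functions of $T$.

Let $A$ be typical. For small $X$, the matrix $e^XAe^{-X}$ is also typical, so $L(e^XAe^{-X})$ has constant rank. The orthogonal projector $P(X)$ onto its kernel is therefore smooth in $X$. It has the same block structure as $L$. For $v\in\ker L(A)$, put

$$
\dot v_X=\frac{d}{d\tau}P(\tau X)v\Big|_{\tau=0}.
$$

This vector depends linearly on $X$.

**Lemma 3.3** *Let $A$ be typical and $v\in\ker L(A)$. Then*

$$
G(v)A=AG(v),\qquad\operatorname{tr}(G(v)A)=0, \tag{3.3}
$$

*and for every $X\in\mathbb R^{n\times n}$,*

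$$
2\,\dot v_X^TL(A)\dot v_X=\operatorname{tr}\big(G(v)[X,[X,A]]\big). \tag{3.4}
$$

*Proof* The trace identity in (3.3) is $v^TL(A)v=0$. Differentiate $L(e^{\tau X}Ae^{-\tau X})P(\tau X)v=0$ once and twice at $\tau=0$. With $\ddot v_X$ denoting the second derivative of $P(\tau X)v$, we get

$$
L([X,A])v+L(A)\dot v_X=0, \tag{3.5}
$$

$$
L([X,[X,A]])v+2L([X,A])\dot v_X+L(A)\ddot v_X=0. \tag{3.6}
$$

Multiplying (3.5) by $v^T$ gives $0=\operatorname{tr}(G(v)[X,A])=\operatorname{tr}([A,G(v)]X)$. Since $X$ is arbitrary, $G(v)$ commutes with $A$. Multiplying (3.6) by $v^T$ and substituting (3.5) gives (3.4). □

The next proposition uses the openness of $\mathcal U$. It fails for $\phi^I$ when $n\ge2$, since there $G(v)=-2vv^T$.

**Proposition 3.1** *If $\phi$ is admissible, then $G(v)$ is nonsingular for some $v\in\mathbb R^N$.*

*Proof* Let $S=J\oplus2J\oplus\dots\oplus\lfloor n/2\rfloor J$, with an additional $1\times1$ zero block if $n$ is odd. Choose $T\in\mathcal U$ such that $A=TST^{-1}$ is typical, and put $W=\ker L(A)$. Let $D_j$ be the coordinate projector onto the $j$th block of $S$, and let $\Pi_j=TD_jT^{-1}$.

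The matrix $A$ is not Hurwitz, while (A2) gives $\phi(A-sI)\ge cs$ for $s>0$. Hence $\phi(A)=0$ and $\phi'(A;-I)\ge c$. The matrix $A+s(\Pi_j-I)$ retains the eigenvalues of the $j$th block, so it is not Hurwitz. Hence $\phi'(A;\Pi_j-I)\le0$.

By (3.1), $\phi'(A;E)$ depends only on the restriction of the form $L(E)$ to $W$. The two directional derivatives above differ. So, for each $j$, the form $v^TL(\Pi_j)v$ does not vanish identically on $W$. A finite product of nonzero polynomials is nonzero, and thus some $v\in W$ satisfies

$$
\operatorname{tr}(G(v)\Pi_j)\ne0\qquad\text{for all }j. \tag{3.7}
$$

By (3.3), $T^{-1}G(v)T$ commutes with $S$. Since $S$ has distinct eigenvalues, this matrix is block diagonal, and its $2\times2$ blocks have the form $aI+bJ$. By (3.7), every block has nonzero trace. Every block is therefore nonsingular. □

## 4 Optimality of order and depth

**Theorem 4.1** *Let $\phi$ be an eigenvalue stability function that satisfies (A1)–(A2) on a neighborhood of $0\in\mathbb R^{n\times n}$. Then*

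$$
N\ge n^2,\qquad\kappa\ge\frac{n(n-1)}2 .
$$

*Both bounds are attained by $\phi_*$.*

*Proof* Attainment is Theorem 2.1. By Lemma 3.2, it suffices to prove the bounds for admissible functions. We use induction on $n$. For $n=1$ there is nothing to prove, so let $n\ge2$.

*Step 1. Reduction to dimension $n-1$.* Let $B=0_{n-1}\oplus(-1)$. Choose $T\in\mathcal U$ such that $TBT^{-1}$ is typical. Replace $\phi(A)$ by $\phi(TAT^{-1})$ and $\mathcal U$ by $T^{-1}\mathcal U$. This preserves admissibility, order and depth. We may therefore assume that $I\in\mathcal U$ and that $B$ is typical.

The matrix $B$ is not Hurwitz and is a limit of normal Hurwitz matrices. Hence $\phi(B)=0$. Let $W=\ker L(B)$, and take $\mathcal I$ and $\nu_i$ from Lemma 3.1 at $B$. For $A'$ of order $n-1$, define

$$
\psi(A')=\phi'(B;A'\oplus0)=\lim_{s\downarrow0}\frac{\phi(sA'\oplus(-1))}{s}.
$$

This is a linear eigenvalue stability function, and it satisfies (A1).

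The set $\mathcal U'=\{T'\mid T'\oplus1\in\mathcal U\}$ is open and contains the identity. If $A'\in\mathcal N(\mathcal U')$ is Hurwitz, then $sA'\oplus(-1)$ belongs to $\mathcal N(\mathcal U)$, and $\alpha(sA'\oplus(-1))=s\alpha(A')$ for small $s>0$. Thus $\psi$ also satisfies (A2). The induction hypothesis and Lemma 3.1 give

$$
\dim W\ge(n-1)^2,\qquad\sum_{i\in\mathcal I}(\kappa_i-\nu_i)\ge\frac{(n-1)(n-2)}2 . \tag{4.1}
$$

*Step 2. The depth.* By (3.1), the linear map that represents $\psi$ is the compression of $L(A'\oplus0)$ to $\bigoplus_{i\in\mathcal I}\ker M_i(B)$. Apply Proposition 3.1 to $\psi$. It gives $v\in W$, supported on the active blocks, such that the leading $(n-1)\times(n-1)$ block $G_0$ of $G(v)$ is nonsingular. By (3.3), $G(v)=G_0\oplus0$.

For $x,y\in\mathbb R^{n-1}$, take

$$
X=X(x,y)=\begin{pmatrix}0&x\\y^T&0\end{pmatrix},\qquad\text{so that}\qquad[X,[X,B]]=\begin{pmatrix}2xy^T&0\\0&-2y^Tx\end{pmatrix}.
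$$

Then (3.4) becomes

$$
\dot v_X^TL(B)\dot v_X=y^TG_0x . \tag{4.2}
$$

The right side is a nondegenerate quadratic form in $(x,y)$. It is negative definite on the subspace $y=-G_0x$, which has dimension $n-1$. Since $P(X)$ is block diagonal, $\dot v_X$ is supported on the active blocks. These blocks of $L(B)$ therefore have at least $n-1$ negative eigenvalues, that is, $\sum_{i\in\mathcal I}\nu_i\ge n-1$. Together with (4.1), this gives

$$
\kappa\ge\frac{(n-1)(n-2)}2+(n-1)=\frac{n(n-1)}2 .
$$

*Step 3. The order.* Near the origin of $\mathbb R^{n-1}\times\mathbb R^{n-1}\times W$, define

$$
F(x,y,w)=P(X(x,y))(v+w)\in\mathbb R^N .
$$

Its derivative at the origin is $(x,y,w)\mapsto\dot v_X+w$. This map is injective. Indeed, if $\dot v_X+w=0$, then $L(B)\dot v_X=0$. So $(x,y)$ lies in the radical of the form (4.2), which forces $x=y=0$ and then $w=0$. Hence

$$
N\ge2n-2+\dim W. \tag{4.3}
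$$

Suppose that equality holds in (4.3). By the inverse function theorem, the image of $F$ contains a nonempty open subset of $\mathbb R^N$. Each $z$ in this image belongs to $\ker L(e^XBe^{-X})$ for some small $X$, and $e^XBe^{-X}$ is typical. By (3.3), the matrix $e^{-X}G(z)e^X$ commutes with $B$ and has last diagonal entry zero. Its last row is therefore zero.

So the polynomial $\det G(z)$ vanishes on an open set, and hence everywhere. This contradicts Proposition 3.1 for $\phi$. The inequality (4.3) is thus strict, and (4.1) gives

$$
N\ge2n-1+(n-1)^2=n^2 .
$$

This completes the induction. □

*Remark 4.1* Both parts of (A2) are needed. If $\mathcal U$ is replaced by the orthogonal group, then $\phi^I$ meets the requirements with order $n$ and depth $0$. If the bound $-c\,\alpha(A)$ is replaced by mere positivity, then so does the smallest eigenvalue of the Hermite matrix.

*Remark 4.2* For $n\ge2$, the theorem excludes depth $0$, whatever the order. Consider any function satisfying (A1) near $0$ that is a finite minimum of smallest eigenvalues of $C^1$ symmetric matrix maps. This includes (1.2) and all polynomial matrix inequalities that certify stability. For every $c,\eta>0$, there is a Hurwitz matrix $A=TDT^{-1}$, with $D$ normal and $\|T-I\|<\eta$, at which the function is smaller than $c|\alpha(A)|$.

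Quadratic growth also occurs near an orthogonal Jacobian, far from every saddle-node bifurcation.

**Corollary 4.1** *Let $n=2m$ and $A_0=J\otimes I_m$. If an eigenvalue stability function satisfies (A1)–(A2) on a neighborhood of $A_0$, with $I\in\mathcal U$, then $N\ge m^2$ and $\kappa\ge m(m-1)/2$.*

*Proof* The eigenvalues of $A_0+I_2\otimes A'$ are those of $A'$ shifted by $\pm\mathrm i$. If $A'=T'DT'^{-1}$ with $D$ normal, then $A_0+I_2\otimes A'$ is similar, through $I_2\otimes T'$, to the normal matrix $A_0+I_2\otimes D$. Hence $A'\mapsto\phi(A_0+I_2\otimes A')$ satisfies (A1)–(A2) near $0\in\mathbb R^{m\times m}$. Apply Theorem 4.1. □

## 5 Affine constraints and stability intervals

A *stability interval* of $A(t)=A_0+tA_1$ is a connected component of $\{t\in\mathbb R\mid A(t)\text{ is Hurwitz}\}$. Such intervals are studied by guardian maps [14] and by D-decomposition [5]. Under nonsingularity conditions, a line of complex matrices changes inertia at no more than $n^2$ points [7]. For the rank-one case of scalar output feedback, see [1].

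We need a version of the classical sign characteristic bound for symmetric pencils [4].

**Lemma 5.1** *Let $H(t)=H_0+tH_1$ be real symmetric, and let $t_0<s_1<t_1<\dots<s_\ell<t_\ell$. Suppose that $\mu_{\kappa+1}(H(t_j))>0$ for all $j$, and that $\mu_{\kappa+m_j}(H(s_j))\le0$ with integers $m_j\ge1$. Then $\sum_jm_j\le\kappa$.*

*Proof* By Rellich's theorem [13], $H(t)$ has analytic eigenvalue branches with analytic orthonormal eigenvectors $z_a(t)$. The branches have finitely many critical values on $[t_0,t_\ell]$. Choose $\eta>0$ different from these values and smaller than every $\mu_{\kappa+1}(H(t_j))$. Put $\tilde H=H-\eta I$.

At $s_j$, at least $\kappa+m_j$ branches of $\tilde H$ are negative. At $t_j$, at most $\kappa$ are nonpositive. So at least $m_j$ branches have a zero $\tau\in(s_j,t_j)$ with positive derivative. For each such crossing, the vector $z=z_a(\tau)$ satisfies

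$$
\tilde H(\tau)z=0,\qquad z^TH_1z>0 .
$$

Any two of these vectors satisfy $z^TH_1z'=0$. For crossings at different points, this follows from $z^T(\tilde H(\tau)-\tilde H(\tau'))z'=0$. For crossings at the same point, it follows by differentiating $z_a(t)^T\tilde H(t)z_b(t)=0$. In particular, the vectors are independent.

Finally, $\tilde H(t_0)z=(t_0-\tau)H_1z$. Hence $\tilde H(t_0)$ is negative definite on their span. This matrix has at most $\kappa$ negative eigenvalues, and the lemma follows. □

**Theorem 5.1** *Let $q=\lfloor n^2/4\rfloor$. A real affine line of $n\times n$ matrices has at most $q+1$ stability intervals. There is such a line that is Hurwitz except at exactly $q$ points.*

*Proof* Choose $t_0<\dots<t_\ell$ in distinct stability intervals, and choose $s_j\in(t_{j-1},t_j)$ such that $A(s_j)$ is not Hurwitz. Put $m_j=1$ if $A(s_j)$ has exactly one eigenvalue with nonnegative real part, and $m_j=2$ otherwise. Let $a$ be the number of indices with $m_j=1$. By Theorem 2.1, Lemma 5.1 applies to $K(A(t))$ and gives $2\ell-a\le p$.

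If $m_j=1$, the eigenvalue in question is real, so $\det(-A(s_j))\le0$. The polynomial $\det(-A(t))$ is positive at $t_{j-1}$ and $t_j$. It therefore has at least two zeros between them, counted with multiplicity. Its degree is at most $n$, so $a\le\lfloor n/2\rfloor$. Hence $2\ell\le p+\lfloor n/2\rfloor=2q$.

For the construction, let $S$ be real skew-symmetric and $b\in\mathbb R^n$. If $(S-bb^T)z=\lambda z$, then $\operatorname{Re}\lambda\,\|z\|^2=-|b^Tz|^2$. Thus $S-bb^T$ fails to be Hurwitz exactly when $S$ has a complex eigenvector $z$ with $b^Tz=0$.

Let $m=\lfloor n/2\rfloor$, $\omega_j(t)=jt-c_j$, and $S(t)=\bigoplus_{j=1}^m\omega_j(t)J$. The matrix $S(t)$ has a multiple eigenvalue exactly at the points

$$
\frac{c_j}{j},\qquad\frac{c_j+c_k}{j+k},\qquad\frac{c_j-c_k}{j-k}\qquad(j<k). \tag{5.1}
$$

These are $m^2$ distinct linear forms in $(c_1,\dots,c_m)$. Choose the $c_j$ so that their values are distinct. At each of these points, some eigenspace has dimension at least two and meets every hyperplane through the origin nontrivially. At all other points, each eigenvector is a multiple of $(1,\pm\mathrm i)$ in a single block.

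*Case I: $n=2m$.* Take $b=(1,0,\dots,1,0)^T$. Then $S(t)-bb^T$ fails to be Hurwitz exactly at the $m^2=q$ points (5.1).

*Case II: $n=2m+1$.* Choose distinct $\tau_1,\dots,\tau_m$ outside (5.1), and put

$$
g(t)=(t-\tau_1,0,\dots,t-\tau_m,0)^T,\qquad A(t)=\begin{pmatrix}S(t)&g(t)\\-g(t)^T&-1\end{pmatrix}.
$$

Apply the criterion above with $b=e_n$. It shows that $A(t)$ fails to be Hurwitz exactly when $S(t)$ has an eigenvector $z$ with $g(t)^Tz=0$. This happens precisely at the points (5.1) and at the $\tau_j$. Their number is $m^2+m=q$. □

**Corollary 5.1** *Every exact affine eigenvalue stability function on $\mathbb R^{n\times n}$ has depth at least $\lfloor n^2/4\rfloor$, whatever its order.*

*Proof* Restrict (2.1) to the line constructed above. Assign each of its $q$ exceptional points to a component that is nonpositive there. All components are positive at the remaining points. By Lemma 5.1, at most $\kappa_i$ points are assigned to the $i$th component. Hence $q\le\kappa$. □

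## 6 An example

Consider the linearized swing equation of one machine, with damping $d>0$:

$$
A=\begin{pmatrix}0&1\\-1&-d\end{pmatrix}.
$$

This matrix is Hurwitz, and $-2\alpha(A)=d$ for $d\le2$. However, $\phi^I(A)=0$. The Cayley transform maps $(A-\sigma I)e_1$ to $(A+\sigma I)e_1$, and these vectors have the same 1-norm. Hence $\phi^{II}(A)\le0$ for every $\sigma>0$. Neither function in (1.2) accepts $A$ for any $\delta>0$.

Now write

$$
V=\frac1{\sqrt2}\begin{pmatrix}v_0+v_2&v_1+v_3\\v_1-v_3&v_0-v_2\end{pmatrix}.
$$

In these orthonormal coordinates, the form of $K(A)$ is

$$
d(v_0^2+v_1^2+v_2^2-v_3^2)-2d\,v_0v_2+4v_0v_3 .
$$

Its eigenvalues are $d$ and the roots of $\chi(\mu)=\mu^3-d\mu^2-(2d^2+4)\mu+4d$. Since $\chi(0)=4d>0$ and $\chi(d)=-2d^3<0$, the value $\phi_*(A)$ is the root in $(0,d)$. At this root, $4(d-\mu)=d\mu^2+2d^2\mu-\mu^3\le3d^3$. Therefore

$$
d-\tfrac34d^3\le\phi_*(A)<d .
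$$

For light damping, $\phi_*$ recovers $-2\alpha(A)$ up to a third-order error.

## 7 Conclusions

Among finite systems of $C^1$ real symmetric eigenvalue constraints that satisfy (A1)–(A2) near the zero Jacobian, the least order is $n^2$ and the least depth is $n(n-1)/2$. A single linear constraint attains both values and describes static stability exactly. For $n\ge2$, the functions of [16] therefore cannot be improved in this sense while only smallest eigenvalues are constrained. We have not studied the numerical solution of (1.1) with $\phi_*$. It also remains open whether more general spectral functions, such as sums of several eigenvalues, permit a smaller order; see [10] for their nonsmooth calculus.

## References

1. Bu, J., Mesbahi, A., Mesbahi, M.: On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451 (2019)
2. Burke, J.V., Overton, M.L.: Variational analysis of non-Lipschitz spectral functions. *Math. Program.* **90**, 317–351 (2001)
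3. Fuller, A.T.: Conditions for a matrix to have only characteristic roots with negative real parts. *J. Math. Anal. Appl.* **23**, 71–98 (1968)
4. Gohberg, I., Lancaster, P., Rodman, L.: *Indefinite Linear Algebra and Applications*. Birkhäuser, Basel (2005)
5. Gryazina, E.N., Polyak, B.T.: Stability regions in the parameter space: D-decomposition revisited. *Automatica* **42**, 13–26 (2006)
6. Henrion, D., Lasserre, J.B.: Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Autom. Control* **51**, 192–202 (2006)
7. Hershkowitz, D., Schneider, H.: On the inertia of intervals of matrices. *SIAM J. Matrix Anal. Appl.* **11**, 565–574 (1990)
8. Hiriart-Urruty, J.-B., Ye, D.: Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numer. Math.* **70**, 45–72 (1995)
9. Kato, T.: *Perturbation Theory for Linear Operators*, 2nd edn. Springer, Berlin (1976)
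10. Lewis, A.S.: Nonsmooth analysis of eigenvalues. *Math. Program.* **84**, 1–24 (1999)
11. Lewis, D.W.: Scaled trace forms of central simple algebras. *Bull. Belg. Math. Soc. Simon Stevin* **3**(3) (1996)
12. Mignon, T., Ressayre, N.: A quadratic bound for the determinant and permanent problem. *Int. Math. Res. Not.* **2004**(79), 4241–4253 (2004)
13. Rellich, F.: *Perturbation Theory of Eigenvalue Problems*. Gordon and Breach, New York (1969)
14. Saydy, L., Tits, A.L., Abed, E.H.: Guardian maps and the generalized stability of parametrized families of matrices and polynomials. *Math. Control Signals Syst.* **3**, 345–371 (1990)
15. Sun, D., Sun, J.: Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems. *SIAM J. Numer. Anal.* **40**, 2352–2367 (2002)
16. Tong, X., Qi, L., Wu, S.-Y., Wu, F.F.: A smoothing SQP method for nonlinear programs with stability constraints arising from power systems. *Comput. Optim. Appl.* **51**, 175–197 (2012)
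17. Vanbiervliet, J., Vandereycken, B., Michiels, W., Vandewalle, S., Diehl, M.: The smoothed spectral abscissa for robust stability optimization. *SIAM J. Optim.* **20**, 156–171 (2009)
18. Yabe, A.: Bi-polynomial rank and determinantal complexity. arXiv:1504.00151 (2015)
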